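\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand\bp{{\bf p}}
\newcommand\bq{{\bf q}}
\newcommand\rr{{\bf r}}
\newcommand\bs{{\bf s}}
\newcommand\bu{{\bf u}}
\newcommand\bw{{\bf w}}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathbb{F}_2}
\newcommand\pr{{\sf pr}}
\newcommand\agr{{\sf agr}}
\newcommand\col{{\sf col}}
\newcommand\odd{{\sf odd}}

\begin{document}

\title{A threshold for feasible interpolation in random resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random resolution refutation may use $d$ random auxiliary clauses, provided that every
assignment satisfies all of them with probability at least $1-\delta$. Kraj\'{\i}\v cek (LMCS, 2017)
obtained an approximate form of feasible interpolation when $d^2\delta<1$. We show that the right
exponent of $d$ is $1$. If $d\delta$ is bounded by a constant smaller than $1$, then exact feasible
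interpolation holds, and so does its monotone version. Monotone feasible interpolation fails,
unconditionally, already for $d\delta$ polylogarithmic in $d$. For every fixed $0<\epsilon<1$,
feasible interpolation by general circuits fails for $d\delta=d^{\epsilon}$, unless all disjoint
pairs of NP/poly sets are separable in P/poly.
\end{abstract}

\maketitle

\section{Introduction}

By a {\em split set} we mean an unsatisfiable set of clauses $\Psi=A(\bp,\bq)\cup B(\bp,\rr)$, where
$\bp,\bq,\rr$ are disjoint tuples of variables and $\bp$ has length $n\geq2$. It is {\em monotone} if
no variable from $\bp$ is negated in $A$. Let $U$ be the set of $u\in\{0,1\}^n$ with $A(u,\bq)$
satisfiable and $V$ the set of $v$ with $B(v,\rr)$ satisfiable. An {\em interpolant} is a circuit
accepting $U$ and rejecting $V$. A resolution refutation of $\Psi$ with $k$ clauses yields an
interpolant of size $kn^{O(1)}$, and a monotone one if $\Psi$ is monotone \cite[Thm.6.1]{Kra97}.
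A class of refutations has {\em feasible interpolation} if the split sets it refutes have
interpolants of size polynomial in the sizes of the set and of the refutation. The monotone version
asks for monotone interpolants of monotone split sets.

Random resolution was defined by Buss, Ko{\l}odziejczyk and Thapen \cite{BKT}, following a suggestion
of Dantchev. We keep track of two of its parameters. A {\em $(d,\delta)$-refutation} of $\Psi$ with
$k$ clauses, where $\delta<1$, is a distribution $(\pi_\bs,\Delta_\bs)_\bs$ such that:
\begin{itemize}
\item $\Delta_\bs$ is a set of at most $d$ clauses, and $\pi_\bs$ is a resolution refutation of
$\Psi\cup\Delta_\bs$ with at most $k$ clauses,
\item for every assignment, the probability that it falsifies some clause of $\Delta_\bs$ is at most
$\delta$.
\end{itemize}
It is {\em tree-like} if all $\pi_\bs$ are.

The clauses of $\Delta_\bs$ may mix $\bq$ with $\rr$. Kraj\'{\i}\v cek \cite{Kra17}, working with the
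clique-coloring formulas, showed that one can nevertheless extract a small monotone circuit
separating a subset of $U$ from a subset of $V$, both of relative size at least $1-d\delta^{1/2}$.
Sokolov \cite{Sok} carried the method over to cutting planes. Without a restriction on $d$, one can
extract randomized protocols or circuits with local oracles \cite{PT,Kra18,KO}, but these are not
interpolants. In a recent paper Papamakarios \cite{Pap} records $\delta\le1/d^2$ as the range in which
circuits are obtained, and leaves open whether random resolution has feasible interpolation.

We ask how small the error has to be, in terms of the number of auxiliary clauses, for interpolation
to be possible. The answer is $\delta=d^{-1+o(1)}$. The first theorem gives the positive side.

\begin{thm}\label{up}
If a split set $\Psi$ has a $(d,\delta)$-refutation with $k$ clauses and $d\delta<1$, then it has an
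interpolant of size $k\cdot\big(n/(1-d\delta)\big)^{O(1)}$. If $\Psi$ is monotone, the interpolant can
be chosen monotone.
\end{thm}

Its proof is short. The main work is to show that interpolation breaks down soon afterwards, even for
tree-like refutations.

\begin{thm}\label{mono}
There is a constant $c>0$ such that for every integer $d\geq2$ and every $\delta<1$ with
$d\delta\geq c^{-1}\log^2d$ there is a monotone split set $\Psi$ of size $d^{O(1)}$ for which:
\begin{enumerate}
\item $\Psi$ has a tree-like $(d,\delta)$-refutation with $O(d\log d)$ clauses.
\item Every monotone interpolant for $\Psi$ has size at least $2^{c(d\delta/\log^2d)^{1/6}}$.
\end{enumerate}
\end{thm}

This bound is superpolynomial in $d$ as soon as $d\delta/\log^8d\to\infty$. In the next theorem the
size of a circuit includes all its inputs, and the implicit constants depend only on $\epsilon$.

\begin{thm}\label{gen}
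For every $0<\epsilon<1$ there is $d_0$ with the following property. Let
$U_0,V_0\subseteq\{0,1\}^\ell$ be disjoint non-empty sets accepted by nondeterministic circuits of size
at most $s$. Then there is a split set $\Psi$ of size $s^{O(1)}$ for which:
\begin{enumerate}
\item For every $d\geq d_0$, $\Psi$ has a tree-like $(d,d^{-1+\epsilon})$-refutation with $d^{O(1)}$
clauses.
\item An interpolant for $\Psi$ of size $S$ yields a circuit of size $S+s^{O(1)}$ separating $U_0$
from $V_0$.
\end{enumerate}
\end{thm}

To put the three theorems together, fix $a>0$ and consider the class of $(d,\delta)$-refutations with
$d\geq2$ and $\delta\le d^{-a}$. For $a>1$ it has both kinds of feasible interpolation. For $a<1$ it
does not have the monotone kind, and it has the general kind if and only if all disjoint pairs of
NP/poly sets are separable in P/poly. Some such condition is unavoidable, because if all these pairs
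are separable then every split set has a small interpolant. In particular, the question from
\cite{Pap} has a negative answer if an inseparable pair exists. We do not settle the range
$1\le d\delta\le O(\log^8d)$ in the monotone case, nor the range $1\le d\delta\le d^{o(1)}$ in the
general case.

The negative results are guided by an analogy with probabilistically checkable proofs, which Pudl\'ak
and Thapen \cite{PT} already connected with random resolution. A PCP verifier with soundness $\delta$
and at most $d$ accepting views for each random string gives a tree-like $(d,\delta)$-refutation, and
$\log d/\log(1/\delta)$ is its amortized free bit complexity \cite{BGS}. H{\aa}stad \cite{Has} made
this ratio arbitrarily close to $0$. By Theorem \ref{up} the ratio cannot stay below a constant smaller
than $1$ on split sets that are hard to interpolate, and Theorem \ref{gen} shows that it can approach
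$1$.

Theorem \ref{up} is proved in Section \ref{s2} and Theorem \ref{mono} in Section \ref{s3}. Section
\ref{s4} constructs the tests from which Theorem \ref{gen} is derived in Section \ref{s5}. Besides
interpolation for resolution, the only substantial result we import is the existence of PCPs of
proximity (Theorem \ref{pcpp}). The facts we need from Fourier analysis can be found in \cite{OD}.
Logarithms are binary and $[n]:=\{1,\dots,n\}$. We use the Chernoff bound in the form: a binomial
variable with mean $3t$ is at least $6t$ with probability at most $e^{-t}$.

\section{Feasible interpolation via a zero-sum game}\label{s2}

Let $(\pi_\bs,\Delta_\bs)_\bs$ be a $(d,\delta)$-refutation of $\Psi$ with $k$ clauses. We may assume
that $U$ and $V$ are non-empty. The next lemma refines the deletion process of \cite{Kra17}. The new
point is to measure each rectangle only after the earlier deletions, which makes the rectangles
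disjoint.

\begin{lem}\label{weak}
For any probability distributions $\mu$ on $U$ and $\nu$ on $V$ there is a circuit $I$ of size
$kn^{O(1)}$, monotone if $\Psi$ is, such that
$$
\E_{u\sim\mu}I(u)-\E_{v\sim\nu}I(v)\ \geq\ 1-(d\delta)^{1/2}\ .
$$
\end{lem}

\begin{proof}
For $u\in U$ choose $q^u$ satisfying $A(u,\bq)$, and for $v\in V$ choose $r^v$ satisfying $B(v,\rr)$.
By averaging there is a sample $\bs$ such that the set $Bad$ of pairs $(u,v)$ for which $(v,q^u,r^v)$
falsifies a clause of $\Delta_\bs$ has $\mu\times\nu$-measure at most $\delta$.

Write a clause $C\in\Delta_\bs$ as $C^A\cup C^B$, where $C^A$ consists of its $\bq$-literals. Start
with $U':=U$ and $V':=V$ and treat the clauses of $\Delta_\bs$ one by one. When $C$ is treated, put
$$
X_C:=\{u\in U'\mid q^u\mbox{ falsifies }C^A\},\qquad
Y_C:=\{v\in V'\mid(v,r^v)\mbox{ falsifies }C^B\}
$$
for the current $U',V'$. If $\mu(X_C)\le\nu(Y_C)$, remove $X_C$ from $U'$ and add $C^A$ to $A$.
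Otherwise remove $Y_C$ from $V'$ and add $C^B$ to $B$. Let $a_C:=\min(\mu(X_C),\nu(Y_C))$ be the
measure removed.

The rectangles $X_C\times Y_C$ lie in $Bad$. They are pairwise disjoint, since one side of each is
removed before the later ones are defined. Hence $\sum_Ca_C^2\le\delta$, and
$\sum_Ca_C\le(d\delta)^{1/2}$ by the Cauchy-Schwarz inequality.

The enlarged sets $A,B$ contain a subclause of every clause of $\Delta_\bs$, so their union has a
resolution refutation with at most $k$ clauses. It is a split set, and it is monotone if $\Psi$ is. Let
$I$ be its interpolant. For the final $U',V'$, the assignments $(u,q^u)$ with $u\in U'$ satisfy the
enlarged $A$, and the assignments $(v,r^v)$ with $v\in V'$ satisfy the enlarged $B$. So $I$ accepts
$U'$ and rejects $V'$, and the difference in the lemma is at least
$\mu(U')+\nu(V')-1=1-\sum_Ca_C$.
\end{proof}

The passage to an exact separation is a standard boosting argument, cf.\ \cite{Fre}.

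\begin{proof}[Proof of Theorem \ref{up}]
Put $\eta:=1-(d\delta)^{1/2}\geq(1-d\delta)/2$. Consider the game in which one player picks a
(monotone) circuit $I$ within the size bound of Lemma \ref{weak}, the other picks $(u,v)\in U\times V$,
and the first one gains $I(u)-I(v)$. The expected gain against a mixed strategy of the second player
depends only on its two marginals. By the lemma and the minimax theorem there is a distribution on
circuits such that $\E_II(u)-\E_II(v)\geq\eta$ for all $(u,v)\in U\times V$.

By Hoeffding's inequality there are $O(n/\eta^2)$ circuits from its support whose average is within
$\eta/3$ of $\E_II$ on all $2^n$ inputs. A suitable threshold function of them is an interpolant, and
threshold functions have monotone circuits of polynomial size.
\end{proof}

\section{The monotone lower bound}\label{s3}

Let $K$ be a sufficiently large integer and put $D:=2^K$, $t:=D^4$ and $M:=3tD$.

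\begin{lem}\label{design}
There are $K$-element sets $I_1,\dots,I_M\subseteq[t]$ and strings $b_j\in\{0,1\}^{I_j}$ such that:
\begin{enumerate}
\item Every $z\in\{0,1\}^t$ satisfies $z|_{I_j}=b_j$ for at most $2M/D$ indices $j$.
\item For any $a\le D$ distinct indices $j$, the union of the sets $I_j$ has at least $(K-2)a$
elements.
\end{enumerate}
\end{lem}

\begin{proof}
Choose the pairs $(I_j,b_j)$ uniformly and independently. By the Chernoff bound the first property
fails with probability at most $2^te^{-t}$. For the second one, fix $a$ indices and draw the $Ka$
elements of their sets one by one. Whatever the earlier draws, a draw repeats one of them with
probability at most $Ka/t\le K/D^3$. A failure requires $2a$ repetitions, so the second property fails
with probability at most
$$
\sum_{a=1}^DM^a\binom{Ka}{2a}\Big(\frac K{D^3}\Big)^{2a}\ \le\
\sum_{a\geq1}\Big(\frac{3e^2K^4}{4D}\Big)^a\ .
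$$
Both bounds tend to $0$ as $K$ grows.
\end{proof}

Fix such sets and strings, and an integer $1\le L<D/2$. Let $\Gamma$ be the set of pairs $(j,\alpha)$
with $j\in[M]$ and $\alpha\in\{0,1\}^{I_j}$. The variables $\bp$ are the $p_{j,\alpha}$ for
$(j,\alpha)\in\Gamma$, and we identify assignments to them with subsets of $\Gamma$. The variables
$\bq$ are the bits of a string $x\in\{0,1\}^t$. The variables $\rr$ are the bits of strings
$y^1,\dots,y^L\in\{0,1\}^t$, together with further variables $r_{j,\alpha,l}$. For every
$(j,\alpha)\in\Gamma$ the set $\Psi$ has the clauses:
\begin{enumerate}
\item $x|_{I_j}=\alpha\ \rightarrow\ p_{j,\alpha}$,
\item $p_{j,\alpha}\ \rightarrow\ r_{j,\alpha,1}\vee\dots\vee r_{j,\alpha,L}$,
\item $r_{j,\alpha,l}\ \rightarrow\ y^l_i=(\alpha\oplus b_j)_i$, for $l\in[L]$ and $i\in I_j$.
\end{enumerate}
The first item gives $A$ and the other two give $B$. The encoding is of the same type as the monotone
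constraint satisfaction functions of \cite{GP}.

\begin{lem}\label{ref}
$\Psi$ has a tree-like $(LD,2L/D)$-refutation with $O(KLD)$ clauses. In particular, it is a monotone
split set.
\end{lem}

\begin{proof}
The sample is a uniformly random $j\in[M]$, and $\Delta_j$ consists of the $LD$ clauses
$$
x|_{I_j}\neq\alpha\ \vee\ y^l|_{I_j}\neq\alpha\oplus b_j\qquad(\alpha\in\{0,1\}^{I_j},\ l\in[L])\ .
$$
An assignment falsifies one of them only if $(x\oplus y^l)|_{I_j}=b_j$ for some $l$. By Lemma
\ref{design} this has probability at most $2L/D$.

Resolving the displayed clause with $K$ clauses of the third kind gives
$x|_{I_j}\neq\alpha\vee\neg r_{j,\alpha,l}$. These $L$ clauses and the clauses of the first two kinds
give $x|_{I_j}\neq\alpha$. The $D$ clauses so obtained are refuted in $D-1$ steps.
\end{proof}

For $x,y\in\{0,1\}^t$ define
$$
P(x):=\{(j,x|_{I_j})\mid j\in[M]\},\qquad Q(y):=\{(j,y|_{I_j}\oplus b_j)\mid j\in[M]\}\ .
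$$
Let $P:=P(x)$ and $Q:=Q(y^1)\cup\dots\cup Q(y^L)$ for independent uniform $x,y^1,\dots,y^L$. Then
always $P\in U$ and $Q\in V$. For uniform $y$, each element of $\Gamma$ lies in $Q(y)$ with
probability exactly $1/D$. By Lemma \ref{design}, every $S\subseteq\Gamma$ with $|S|\le D$ satisfies
\begin{equation}\label{spread}
\Pr[S\subseteq P],\ \Pr[S\subseteq Q(y)]\ \le\ (4/D)^{|S|}\ .
\end{equation}
(Both probabilities are $0$ if two elements of $S$ share the index $j$.)

We use Razborov's approximation method \cite{Raz,AB}, with sunflowers obtained from spread families as
in \cite{ALWZ,CKR}. Versions for distributions with limited independence appear in \cite{HR,She}. Our
sets $Q(y)$ need not even be pairwise independent. The next lemma shows that taking the union of a few
of them makes up for this, and that the number needed grows only logarithmically with $D$.

Let $w\geq1$ be an integer with $768w^3K\le L$. Note that $2w\le D$.

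\begin{lem}\label{sun}
Let $\mathcal F$ be a family of more than $(D/16)^\ell$ subsets of $\Gamma$, all of size $\ell$, where
$1\le\ell\le2w$. Then there is a set $Z$, contained in at least two members of $\mathcal F$, such that
$$
\Pr[\,\exists S\in\mathcal F\ (Z\subseteq S\mbox{ and }S\setminus Z\subseteq Q)\,]\ \geq\ 1-D^{-3w}\ .
$$
\end{lem}

\begin{proof}
Let $Z$ be a maximal set contained in more than $(D/16)^{\ell-|Z|}$ members of $\mathcal F$ (the empty
set has this property). Then $h:=\ell-|Z|\geq1$, so at least two members contain $Z$. Let $S$ be a
uniformly random member of $\{S'\setminus Z\mid Z\subseteq S'\in\mathcal F\}$. By maximality,
$\Pr[T\subseteq S]\le(16/D)^{|T|}$ for every set $T$. Fix an enumeration $S=\{S_1,\dots,S_h\}$ of each
possible $S$.

Put $R:=64w$ and take $h$ disjoint groups of $R$ strings $y^l$. For $a\in\Gamma$ let $N_i(a)$ be $D/R$
times the number of strings $y^l$ in the $i$-th group with $a\in Q(y^l)$. Then $\E N_i(a)=1$, and by
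(\ref{spread})
$$
\E\,N_i(a)N_i(a')\ =\ 1-\frac1R+\frac{D^2}R\Pr[a,a'\in Q(y)]\ \le\
\Big(1+\frac{16}R\Big)\Big(1+\frac DR[a=a']\Big)\ .
$$
Consider $N:=\E_S\prod_{i\le h}N_i(S_i)$, a function of the strings $y^l$. The groups are independent,
so $\E N=1$. With $S'$ an independent copy of $S$,
\begin{align*}
\E N^2\ &\le\ \Big(1+\frac{16}R\Big)^h\sum_{T\subseteq[h]}\Big(\frac DR\Big)^{|T|}
\Pr[S_i=S'_i\mbox{ for all }i\in T]\\
&\le\ \Big(1+\frac{16}R\Big)^{2h}\ \le\ e\ .
\end{align*}
Hence $N>0$ with probability at least $1/e$, and in that case some $S$ is contained in $Q$.

The experiment uses at most $128w^2$ strings, so we can run it $6wK$ times independently. All runs fail
with probability at most $(1-1/e)^{6wK}\le2^{-3wK}$.
\end{proof}

\begin{lem}\label{appr}
A monotone interpolant for $\Psi$ has at least $4^w$ binary gates.
\end{lem}

\begin{proof}
A family of subsets of $\Gamma$ {\em accepts} a set if one of its members is contained in that set. We
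assign to every node of the circuit a family of sets of size at most $w$, having at most $(D/16)^\ell$
members of each size $\ell$. Such a family has at most $D^w$ members. Variables and constants get the
families that compute them exactly.

At a disjunction take the union of the two families below it, and at a conjunction take all unions of a
member of the first family with a member of the second. This gives at most $D^{2w}$ sets of size at
most $2w$. As long as there are more than $(D/16)^\ell$ members of some size $\ell\geq1$, apply Lemma
\ref{sun} to them and replace all members containing $Z$ by $Z$. Each replacement decreases the number
of members, so there are at most $D^{2w}$ replacements. Finally discard the members of size greater
than $w$.

A replacement loses no accepted set, and it makes $Q$ newly accepted with probability at most
$D^{-3w}$. So the replacements at one gate make $Q$ newly accepted with probability at most
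$D^{-w}\le4^{-w}$. Discarding adds no accepted set, and by (\ref{spread}) it makes $P$ newly rejected
with probability at most $\sum_{\ell>w}(D/16)^\ell(4/D)^\ell=4^{-w}/3$.

Let the circuit have $g$ gates. It accepts $P$ and rejects $Q$, so the family at the output accepts $Q$
with probability at most $g4^{-w}$ and rejects $P$ with probability at most $g4^{-w}/3$. If this family
contains the empty set, the first probability is $1$. Otherwise it accepts $P$ with probability at most
$\sum_{\ell\geq1}4^{-\ell}=1/3$. In both cases $g\geq4^w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mono}]
Put $L:=\lfloor(d\delta)^{1/2}/2\rfloor$ and let $D=2^K$ be the largest power of $2$ with $LD\le d$.
Then $D>d/(2L)>d^{1/2}$, so $K$ is large if $c$ is small, and $2L/D<4L^2/d\le\delta<1$. The set $\Psi$
has size $d^{O(1)}$, and Lemma \ref{ref} gives the first item. As $K\le\log d$, the integer
$w:=\lfloor(L/(768K))^{1/3}\rfloor$ is positive and at least $c(d\delta/\log^2d)^{1/6}$ if $c$ is small
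enough. Lemma \ref{appr} gives the second item.
\end{proof}

\section{Tests with few accepting views}\label{s4}

A {\em test} is a Boolean function of a specified set of variables. The aim of this section is to
certify one symbol of a word from a given set by tests that accept few assignments. It will be
essential that the constant $\gamma$ below does not depend on the size of the alphabet.

\begin{lem}\label{tests}
For every integer $m\geq1$ there is $\gamma>0$ such that the following holds for all $K\geq3$ and
$\eta>0$. Put $\Sigma:=\{0,1\}^K$, and let $C\subseteq\Sigma^J$ be a non-empty set accepted by a circuit
of size $S$ with at most $J$ nondeterministic bits. Then there are $S^{O(1)}$ variables $\bq$ and, for
all $j\in[J]$ and $i\in\Sigma$, a distribution $\mathcal T_{j,i}$ on $S^{O(1)}$ tests of $O(1)$
variables each, such that:
\begin{enumerate}
\item Each test accepts at most $2^{4m}$ assignments to its variables.
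\item For every $c\in C$ there is an assignment to $\bq$ passing all tests of $\mathcal T_{j,c_j}$, for
all $j$.
\item For every assignment to $\bq$ there is a measure $\mu$ on $C$ of total mass at most $1$ such
that, for all but $\eta J$ indices $j$ and for all $i$: if the assignment passes a random test from
$\mathcal T_{j,i}$ with probability greater than $2^{4m+1-m^2}$, then $\mu\{c\mid c_j=i\}\geq\gamma$.
\end{enumerate}
The implicit constants depend only on $m$, $K$ and $\eta$.
\end{lem}

This is a kind of decodable PCP in the sense of \cite{DH}. The test is a variant of that of H{\aa}stad
and Khot \cite{HK}, which builds on \cite{ST,HW}, and Claim 3 below follows their Fourier analysis.
The underlying game combines the smoothness of Khot \cite{Kho} with the blank questions and the
conditioning argument of Feige and Kilian \cite{FK}. Since the third item is not a formal consequence
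of the soundness of those PCPs, we give the whole proof. It starts from the following theorem.

\begin{thm}[\cite{BGHSV,Din}]\label{pcpp}
For every $\theta>0$ there is $\sigma>0$ such that for every satisfiable circuit $\varphi(x)$ of size
$S$ there is a 3-CNF $\Phi(x,y)$ of size polynomial in $S$ with two properties. Every $x$ satisfying
$\varphi$ extends to an assignment satisfying $\Phi$. If $(x,y)$ falsifies at most a fraction $\sigma$
of the clauses of $\Phi$, then $x$ differs from some input satisfying $\varphi$ in at most a fraction
$\theta$ of the positions.
\end{thm}

The game has parameters $\theta>0$, $0<\rho<1/2$ and $t$. Apply the theorem to the circuit for $C$,
treating the nondeterministic bits as inputs. The variables of $\Phi$ then include $J$ {\em blocks} of
$K$ bits, which we name by $j\in[J]$. If an assignment falsifies at most a fraction $\sigma$ of the
clauses, it agrees with some $c\in C$ in all but a fraction $\theta(K+1)$ of the blocks.

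A random {\em item} $w$ is, with probability $1/2$ each, a uniformly random clause of $\Phi$ or a
uniformly random block. A {\em label} of a clause is an assignment to its variables that satisfies it,
and a label of a block is any element of $\Sigma$. A random {\em view} $u$ of $w$ is:
\begin{itemize}
\item the item $w$ itself, with probability $1-2\rho$,
\item a uniformly random variable of $w$, with probability $\rho$,
\item the blank $*$, with probability $\rho$.
\end{itemize}
The labels of a variable are its two values, and $*$ has just the empty label.

Let $\bw=(w_1,\dots,w_t)$ and $\bu=(u_1,\dots,u_t)$ come from $t$ independent pairs $(w_l,u_l)$. Write
$\Lambda(\bw)$ and $\Lambda(\bu)$ for the products of the label sets, and
$\pr:\Lambda(\bw)\to\Lambda(\bu)$ for the coordinatewise restriction. A {\em strategy} $F$ assigns to
each $\bw$ a random label $F(\bw)\in\Lambda(\bw)$. Given a strategy, put
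$$
P_\bu(a):=\Pr[\pr(F(\bw))=a\mid\bu],\qquad
\agr(j,i):=\E_{h\in[t]}\,\E\Big[\sum_{a:\,a_h=i}P_\bu(a)^2\ \Big|\ u_h=j\Big]\ .
$$
We write $x_+$ for $\max(x,0)$.

\begin{lem}\label{dec}
For all $K$, $\rho$ and $\eta'>0$ there are $\theta$ and $t$, depending only on these, such that for
every strategy there is a measure $\mu$ on $C$ of total mass at most $1$ with
$$
\E_{j\in[J]}\sum_{i\in\Sigma}\big(\agr(j,i)-\mu\{c\mid c_j=i\}\big)_+\ \le\ \eta'\ .
$$
\end{lem}

\begin{proof}
Put $\theta:=\eta'/(2K+2)$, which determines $\sigma$. Choose $\zeta>0$ with
$6\zeta+4\zeta/\sigma\le\eta'/2$, and put $R:=\lceil K^2/(\rho\zeta^2)\rceil$ and $t:=2R$.

For $T\subseteq[t]$ let $\col(T)$ be the probability that two independent samples from $P_\bu$, for a
random $\bu$, agree on $T$. This number lies in $[0,1]$ and does not increase with $T$. So there is
$b<R$ such that, for a random $b$-element set $T$ and a random $h\notin T$,
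\begin{equation}\label{pin}
\E\,[\col(T)-\col(T\cup\{h\})]\ \le\ 1/R\ .
\end{equation}
A {\em context} is a tuple $(T,h,(u_l)_{l\neq h},\tau)$, where $\tau$ is a tuple of labels for
$(u_l)_{l\in T}$. We write $\int$ for the expectation over the first three components together with the
{\em sum} over $\tau$. For a context, a view $u$ and a label $a$ of $u$, define
$$
g(u,a):=\Pr[\pr(F(\bw))\mbox{ equals $\tau$ on $T$ and $a$ at $h$}\mid(u_l)_{l\neq h},\ u_h=u]\ .
$$
Put $G(u):=\sum_ag(u,a)$ and $G:=G(*)=\E_wG(w)$. The dependence on the context is left out of the
notation. For each $u$ the numbers $G(u)$ sum to $1$ over $\tau$, so $\int G^2\le1$ and
$\int\E_wG(w)^2\le1$.

\medskip\noindent
{\bf Claim 1:} {\em The deviation $\Delta(w):=|G(w)-G|$ satisfies $\int\E_w\Delta(w)^2\le\zeta^2$.}

\smallskip
Fix $T$ and $(u_l)_{l\in T}$. Let $\phi$ be the function of $(w_l)_{l\notin T}$ whose value is the
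conditional distribution of $\pr(F(\bw))$ on $T$. This value is a vector indexed by $\tau$, of Euclidean
norm at most $1$. Let $\phi=\sum_I\phi_I$ be the Efron-Stein decomposition, so that
$\sum_I\E\|\phi_I\|^2\le1$. The vector with entries $G(w)-G$ equals
$$
\sum_{I\ni h}\E[\phi_I\mid w_h=w,\ (u_l)_{l\neq h}]\ .
$$
The term for $I$ depends only on the coordinates in $I$ and has mean zero in each of them, so the terms
are orthogonal. The term vanishes if $u_l=*$ for some $l\in I\setminus\{h\}$. As the set of blank
positions is independent of $\bw$, its mean squared norm is at most
$(1-\rho)^{|I|-1}\E\|\phi_I\|^2$. Summing over $h\notin T$ and using $a(1-\rho)^{a-1}\le1/\rho$ gives at
most $1/\rho$. There are at least $R$ positions $h$, and the claim follows.

\medskip
For each context define an assignment $z$ to the variables of $\Phi$ by letting $z(x)$ be a value
maximizing $g(x,\cdot)$. Variables lying in no item are set arbitrarily. Let $e(w)$ be the sum of
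$g(w,a)$ over the labels $a\neq z|_w$.

\medskip\noindent
{\bf Claim 2:} $\int G\cdot\E_we(w)\le\zeta$.

\smallskip
Let $x$ be a random variable of a random item, and put $e'(x):=\min(g(x,0),g(x,1))$. The left side of
(\ref{pin}) equals
$$
\int\E_u\Big(G(u)^2-\sum_ag(u,a)^2\Big)\ \geq\ \rho\int\E_x\,2g(x,0)g(x,1)\ .
$$
Hence $\int\E_xe'(x)^2\le1/(\rho R)\le\zeta^2/K^2$. An item has at most $K$ variables, so
$$
\E_xe'(x)\ =\ \E_w\sum_ag(w,a)\Pr_{x\in w}[a(x)\neq z(x)]\ \geq\ \E_we(w)/K\ .
$$
The claim follows by the Cauchy-Schwarz inequality.

\medskip
Define a measure on assignments by $\mu_0(X):=\int G^2\cdot[z\in X]$. Its total mass is at most $1$. If
$z$ falsifies a clause $w$, then $e(w)=G(w)$ and so $G^2\le G\,e(w)+G\Delta(w)$. By the two claims, and
because an item is a clause with probability $1/2$, the $\mu_0$-integral of the fraction of falsified
clauses is at most $4\zeta$.

For a block $j$ we have $g(j,i)^2\le(G+\Delta(j))g(j,i)$ and $g(j,i)\le G+\Delta(j)$. Therefore
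$$
\sum_i\big(g(j,i)^2-G^2\cdot[z|_j=i]\big)_+\ \le\ G\,e(j)+G\Delta(j)+G(j)\Delta(j)\ .
$$
Moreover $\agr(j,i)\le\int g(j,i)^2$, since $h$ is uniform in $[t]$ and merging outcomes can only
increase a sum of squared probabilities. The two claims and the Cauchy-Schwarz inequality now give
$$
\E_j\sum_i\big(\agr(j,i)-\mu_0\{z\mid z|_j=i\}\big)_+\ \le\ 6\zeta\ .
$$
To obtain $\mu$, discard the assignments that falsify more than a fraction $\sigma$ of the clauses.
Their mass is at most $4\zeta/\sigma$. Move every other assignment to a word of $C$ that agrees with it
in all but a fraction $\theta(K+1)$ of the blocks. The last bound grows by at most
$4\zeta/\sigma+\eta'/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tests}]
Define, in terms of $m$ only,
$$
\kappa:=2^{-2m^2},\qquad N:=2m^2+2,\qquad\rho:=\frac\kappa{4N^2},\qquad\gamma:=\frac{\kappa^2}{8N^2}\ .
$$
Take $\theta$ and $t$ from Lemma \ref{dec} for $\eta':=\gamma\eta$. There is one variable in $\bq$ for
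each $\bw$ and each pair $\{g,g+1\}$ of functions $\Lambda(\bw)\to\F$. We view an assignment to $\bq$ as
a system of tables $B_\bw$ with values in $\F$ such that $B_\bw(g+1)=B_\bw(g)+1$.

A test from $\mathcal T_{j,i}$ is sampled as follows, with $k,l$ ranging over $[m]$.
\begin{enumerate}
\item Choose $h\in[t]$ uniformly, and choose $\bu$ conditioned on $u_h=j$. Choose $\bw^1,\dots,\bw^m$
independently from the distribution of $\bw$ given $\bu$.
\item Choose independent uniform functions $f_k,f'_k:\Lambda(\bu)\to\F$ and
$g_l,g'_l:\Lambda(\bw^l)\to\F$. Choose also independent functions $\nu_{kl}:\Lambda(\bw^l)\to\F$,
uniform among those that vanish on the set $\Lambda_i$ of labels with $h$-th component $i$.
\end{enumerate}
The test reads the matrix
$$
M_{kl}:=B_{\bw^l}\big(g_l+f_k\circ\pr+g'_l\cdot(f'_k\circ\pr)+\nu_{kl}\big)\ .
$$
It accepts if there are bits $x_k,x'_k,y_l,y'_l$ such that $M_{kl}=y_l+x_k+y'_lx'_k$ for all $k,l$.

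The label sets have constant size, so the size bounds hold. At most $2^{4m}$ matrices are accepted,
which gives the first item. For the second, extend $c$ to an assignment satisfying $\Phi$, let $a_\bw$ be
the label it induces on $\bw$, and put $B_\bw(g):=g(a_\bw)$.

For the third item fix arbitrary tables. For a set of labels $\beta$ put
$\chi_\beta(g):=(-1)^{\sum_{a\in\beta}g(a)}$, and expand
$(-1)^{B_\bw}=\sum_\beta\hat B_\bw(\beta)\chi_\beta$. Only sets $\beta$ of odd size occur. Let the
strategy $F(\bw)$ pick $\beta$ with probability $\hat B_\bw(\beta)^2$ and then a uniform element of
$\beta$. This strategy does not depend on $j$ or $i$.

\medskip\noindent
{\bf Claim 3:} {\em If $\mathcal T_{j,i}$ accepts with probability greater than $2^{4m+1-m^2}$, then
$\agr(j,i)\geq2\gamma$.}

\smallskip
Some matrix occurs with probability greater than $2^{1-m^2}$. By Fourier inversion there is a non-empty
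$H\subseteq[m]^2$ such that the expectation of $\prod_{(k,l)\in H}(-1)^{M_{kl}}$ exceeds $2^{-m^2}$ in
absolute value. By symmetry we may assume $(1,1)\in H$. Write $f,f',g,g',\bw$ for
$f_1,f'_1,g_1,g'_1,\bw^1$.

Fix $h$, $\bu$, all $f_k,f'_k$ with $k\geq2$, and all choices belonging to columns $l\geq2$. The product
of the factors from these columns becomes a function $X(f,f')$ with values $\pm1$. Given $h$ and $\bu$,
the function $X$ is independent of $\bw$. Now fix also $\bw$ and all $\nu_{k1}$ with $k\geq2$. The
product of the factors $(k,1)$ with $k\geq2$ becomes a function $Y(g,g')$ with values $\pm1$. Put
$$
X_\alpha(f'):=\E_fX(f,f')\chi_\alpha(f),\qquad Y_\beta(g'):=\E_gY(g,g')\chi_\beta(g)\ .
$$
Then $\sum_\alpha\|X_\alpha\|^2=\sum_\beta\|Y_\beta\|^2=1$, with $L^2$ norms under the uniform
distribution. Let $\odd(\beta)$ be the set of labels having an odd number of $\pr$-preimages in $\beta$.
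Averaging over $\nu_{11}$ removes all $\beta\not\subseteq\Lambda_i$, so the conditional expectation of
the product equals
$$
\sum_{\beta\subseteq\Lambda_i}\hat B_\bw(\beta)\,
\E_{f',g'}\big[X_{\odd(\beta)}(f')\,Y_\beta(g')\,\chi_\beta(g'\cdot(f'\circ\pr))\big]\ .
$$
The exponent in the last character is the inner product of two independent uniform vectors indexed by
$a\in\pr(\beta)$. The first has entries $f'(a)$, and the second has as entries the sums of $g'$ over the
preimages of $a$ in $\beta$. By the orthogonality of the Hadamard matrix, the inner expectation is at
most $2^{-|\pr(\beta)|/2}\|X_{\odd(\beta)}\|\,\|Y_\beta\|$ in absolute value. Apply the Cauchy-Schwarz
inequality to the sum over $\beta$ and average the squares over the fixed choices. This gives
\begin{equation}\label{four}
\kappa\ \le\ \E\sum_{\beta\subseteq\Lambda_i}\hat B_\bw(\beta)^2\,\|X_{\odd(\beta)}\|^2\,
2^{-|\pr(\beta)|}\ .
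\end{equation}

Given $h$ and $\bw$, we have $u_h=w_h$, and every other coordinate is kept whole with probability
$1-2\rho$. So two distinct labels have the same projection with probability at most $2\rho$. If
$|\beta|\geq N$, it follows that $|\pr(\beta)|\geq N$ except with probability $N^2\rho$. Such sets
$\beta$ thus contribute at most $2^{-N}+N^2\rho=\kappa/2$ to (\ref{four}).

For the remaining sets fix $h$, $\bu$ and $\alpha$, and consider the sets $\beta\subseteq\Lambda_i$ of odd
size less than $N$ with $\odd(\beta)=\alpha$. If there are any, then $\alpha$ is non-empty. Fix
$a\in\alpha$. We have $a_h=i$, and each of these sets contains a preimage of $a$. Hence the sum of their
weights $\hat B_\bw(\beta)^2$, averaged over $\bw$ given $\bu$, is at most $NP_\bu(a)$. As $X$ is
independent of $\bw$ given $h$ and $\bu$, inequality (\ref{four}) yields
$$
\kappa/2\ \le\ N\cdot\E\max_{a:\,a_h=i}P_\bu(a)\ .
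$$
Therefore $\agr(j,i)\geq\kappa^2/(4N^2)=2\gamma$, as claimed.

\medskip
Take the measure $\mu$ that Lemma \ref{dec} gives for $F$. By Markov's inequality, all but $\eta J$
indices $j$ satisfy $\agr(j,i)-\mu\{c\mid c_j=i\}\le\gamma$ for all $i$. Together with Claim 3 this
proves the third item.
\end{proof}

\section{The general lower bound}\label{s5}

The refutation will read one symbol of an encoded input and check that both sides certify it. Reading a
symbol with $D$ possible values costs a factor $D$ in $d$ and makes the error $O(1/D)$. Lemma
\ref{tests} keeps the cost of the certificates down to a small power of $D$.

\begin{proof}[Proof of Theorem \ref{gen}]
Choose $m$ so that $m':=m^2-4m-1\geq32m/\epsilon$, and let $\gamma$ be given by Lemma \ref{tests}.
Then choose a positive integer $\lambda$ so large that $K:=m'\lambda$ and $D:=2^K$ satisfy
$3+2\gamma^{-2}\le D^{\epsilon/4}$. Put $\Sigma:=\{0,1\}^K$ and $J:=3Ds$.

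There is a linear map $E:\{0,1\}^\ell\to\Sigma^J$ such that the images of any two distinct strings agree
in at most $2J/D$ blocks. Indeed, by the Chernoff bound applied to each non-zero difference, a random
linear map fails with probability at most $2^\ell e^{-s}<1$. The sets $E(U_0)$ and $E(V_0)$ are accepted
by circuits of size $s^{O(1)}$ with at most $s\le J$ nondeterministic bits. Apply Lemma \ref{tests} to
them with $\eta:=1/D$. We get tests $\mathcal T^A_{j,i}$ in variables $\bq$ and $\mathcal T^B_{j,i}$ in
variables $\rr$.

Let $\bp$ consist of $J$ blocks $p_1,\dots,p_J$ of $K$ variables. For all $j,i$, every test of
$\mathcal T^A_{j,i}$ and every assignment $\alpha$ rejected by that test, put into $A$ the clause saying
that $p_j\neq i$ or the variables of the test differ from $\alpha$. Define $B$ in the same way from the
tests $\mathcal T^B_{j,i}$. The set $\Psi:=A\cup B$ has size $s^{O(1)}$, and the refutation below will
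show that it is unsatisfiable. By the second item of Lemma \ref{tests}, $E(U_0)\subseteq U$ and
$E(V_0)\subseteq V$. So composing an interpolant with $E$ separates $U_0$ from $V_0$, which proves the
second item of the theorem.

A {\em round} is the following random decision tree of constant depth. Choose $j\in[J]$ uniformly. For
every $i$ choose, independently, $\lambda$ tests from $\mathcal T^A_{j,i}$ and $\lambda$ tests from
$\mathcal T^B_{j,i}$. The tree reads $p_j$, then reads the variables of the $2\lambda$ tests chosen for
$i=p_j$, and accepts if all of them are passed. Each rejecting branch falsifies a clause of $\Psi$. The
number of accepting branches is at most
$$
d_1:=D\cdot2^{8m\lambda}\ \le\ D^{1+\epsilon/4}\ .
$$

\medskip\noindent
{\bf Claim:} {\em A round accepts any fixed assignment with probability at most $d_1^{-1+\epsilon/2}$.}

\smallskip
Let $\mu_A$ and $\mu_B$ be the measures that Lemma \ref{tests} gives for the values of $\bq$ and $\rr$.
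The index $j$ is exceptional for one of them with probability at most $2/D$. Suppose it is not, and let
$i$ be the value of $p_j$. If one of $\mathcal T^A_{j,i}$, $\mathcal T^B_{j,i}$ accepts with probability
at most $2^{-m'}$, then the round accepts, given $j$, with probability at most $2^{-m'\lambda}=1/D$.
Otherwise
$$
(\mu_A\times\mu_B)\{(c,c')\mid c_j=c'_j\}\ \geq\ \gamma^2\ .
$$
Since $U_0$ and $V_0$ are disjoint, the left side averages to at most $2/D$ over $j$. So the last case
occurs for at most a fraction $2/(\gamma^2D)$ of the indices. In total the probability of acceptance is
at most
$$
(3+2\gamma^{-2})/D\ \le\ D^{-1+\epsilon/4}\ \le\ d_1^{-1+\epsilon/2}\ .
$$

\medskip
Put $d_0:=d_1^{2/\epsilon}$ and let $d\geq d_0$. Run $\lfloor\log d/\log d_1\rfloor$ independent rounds
one after another, without repeating queries, and accept if all rounds accept. The resulting tree has
size $d^{O(1)}$ and at most $d$ accepting branches. It accepts any fixed assignment with probability at
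most
$$
(d/d_1)^{-1+\epsilon/2}\ \le\ d_1\cdot d^{-1+\epsilon/2}\ \le\ d^{-1+\epsilon}\ .
$$
Let $\Delta_\bs$ consist of the clauses negating the accepting branches. Every branch then falsifies a
clause of $\Psi\cup\Delta_\bs$, so the tree translates into a tree-like resolution refutation $\pi_\bs$
of this set with $d^{O(1)}$ clauses. An assignment falsifies a clause of $\Delta_\bs$ exactly when the
tree accepts it. This proves the first item.
\end{proof}

\end{document}
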